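\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\mA}{\mathcal{A}}

\begin{document}

\title{A Short Proof of the Sample Complexity Bound\\ for Block-Sparse System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the theorem of Fattahi and Sojoudi on identifying block-sparse linear time-invariant systems by $\ell_1/\ell_\infty$-regularized least squares. We give a proof of about one page, with explicit constants, that rests on one normal equation and two standard Gaussian estimates. Exact recovery of the nonzero blocks is obtained with the original number of sample trajectories and without the original restriction on the block sizes. The element-wise error bound is obtained, in a sharper form, whenever the time horizon is at least three and the disturbance covariance is bounded below. A counterexample shows that this error bound, as originally stated, is false if either requirement is simply omitted.
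\end{abstract}

\section{Introduction}

A large interconnected system often has more states than there are experiments available to identify it. Ordinary least squares, applied to the last transition of each experiment, needs a number of sample trajectories that is linear in the system dimension~\cite{dean}. When each subsystem interacts with only a few others, regularization can make this dependence logarithmic. This was shown for stable autonomous systems in~\cite{bento}. Fattahi and Sojoudi~\cite{FS} treat systems that have inputs, may be unstable, and are sparse at the level of blocks. Their main result, \cite[Theorem 2]{FS}, makes two statements: a block-regularized estimator finds exactly the nonzero blocks, and its element-wise error is small.

The proof in~\cite{FS} adapts the analysis of Negahban and Wainwright~\cite{NW}, which builds on Wainwright's primal-dual witness method~\cite{W}. It passes through ten lemmas. The error and the dual variable are solved for in closed form, using a random projection and an inverse sample covariance matrix. Five random terms are then estimated in turn. A later paper~\cite{FMS} handles a single trajectory with scalar blocks, at a sample size that is quadratic in the sparsity. We know of no shorter published proof of the theorem of~\cite{FS}.

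In this work, we show that the closed forms are unnecessary. We fit the model on the true support and take the inner product of its normal equation with the error. The resulting inequality bounds the error, which excludes false negatives. It also bounds the residual, which excludes false positives. The element-wise estimate comes from reading the same equation one column at a time. No sample covariance matrix is inverted along this route, and all the probability is contained in one union bound.

The original error bound also needs a correction. The proof of \cite[Lemma 7]{FS} bounds the entries of $\Sigma_{JJ}^{-1}z$ by $1/\Lambda_{\min}$, where $\Sigma_{JJ}\succeq\Lambda_{\min}I$ is the covariance of the active regressors and $z$ is a column of a subgradient. This can fail by a factor of the order of the square root of the sparsity. For this reason, the row sums of the inverse covariance appear in the related bounds of~\cite{NW,FMS,BZ}. We prove the first statement of \cite[Theorem 2]{FS} with no added hypothesis. We show that the second statement is false in full generality, and prove it under either of two side conditions. One of them is met by the horizons and noise covariances reported in the simulations of~\cite{FS}. The other is the row-sum condition that the original argument implicitly uses.

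Several ingredients are borrowed. Certifying a restricted solution by strict dual feasibility, and conditioning on the active regressors and the noise, are taken from~\cite{W}. The union bound over sign patterns and the description of the subgradient appear in~\cite{NW,FS}. Bounding a restricted solution by strong convexity is familiar from M-estimation; see~\cite{LST}. Our contributions are the short arrangement of these ideas, the domination of the subgradient by the true parameters in~\eqref{dom}, its combination with the dynamics in~\eqref{rho}, and the counterexample.

\vspace{2mm}
{\bf Notations:} We write $\|M\|_F$ and $\|M\|_2$ for the Frobenius and operator norms, and $\langle M,M'\rangle=\mathrm{tr}(M^\top M')$. The norms $\|M\|_1$ and $\|M\|_\infty$ are entrywise: they are the sum and the maximum of the absolute values of the entries. The largest absolute row sum is $\|M\|_{\infty\to\infty}$. An index set $J$ selects columns of the design matrix, as in $X_J$, and rows of a parameter or subgradient matrix, as in $\Theta_J$. The subscript $(i)$ stands for the index set of the $i^{\text{th}}$ group of regressors.

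\section{Problem Formulation}

The unknown system is
\begin{equation}
x[t+1]=Ax[t]+Bu[t]+w[t],\qquad x[0]=0,
\end{equation}
with $x[t]\in\mathbb{R}^n$ and $u[t]\in\mathbb{R}^m$. The inputs $u[t]\sim N(0,\Sigma_u)$ and disturbances $w[t]\sim N(0,\Sigma_w)$ are all independent. We observe $d$ independent trajectories up to time $T\geq2$. As in~\cite{dean,FS}, only the last transition is used: each trajectory contributes the row $x[T]^\top$ to $Y$, the row $[\,x[T-1]^\top\ \ u[T-1]^\top]$ to $X$, and the row $w[T-1]^\top$ to $W$. Thus
\begin{equation}
Y=X\Theta^*+W,\qquad \Theta^*=[A\ \ B]^\top .
\end{equation}
The matrices $X$ and $W$ are independent. Their rows are i.i.d.\ $N(0,\Sigma)$ and $N(0,\Sigma_w)$, respectively, where
\begin{equation}\label{cov}
\Sigma=\begin{bmatrix}P&0\\0&\Sigma_u\end{bmatrix},\qquad
P=\sum_{t=0}^{T-2}A^t\big(B\Sigma_uB^\top+\Sigma_w\big)(A^t)^\top .
\end{equation}

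The states are divided into groups of sizes $n_1,\dots,n_{\bar n}$ and the inputs into groups of sizes $m_1,\dots,m_{\bar m}$. This divides $\Theta$ into blocks $\Theta^{(i,j)}$ with $1\le i\le N$ and $1\le j\le\bar n$, where $N=\bar n+\bar m\geq 2$. Let $n_{\max}$ be the largest size of a state group and $p_{\max}$ the largest size of any group. Every block then has at most $D=p_{\max}n_{\max}$ entries. For $\lambda>0$, the block-regularized estimator is
\begin{equation}\label{est}
\hat\Theta\in\arg\min_\Theta\ \frac1{2d}\|Y-X\Theta\|_F^2+\lambda\sum_{i,j}\|\Theta^{(i,j)}\|_\infty .
\end{equation}

\section{Main Results}

Suppose that $\Theta^*\neq0$. Let $\mA_j=\{i:{\Theta^*}^{(i,j)}\ne0\}$, and let $J_j$ be the set of rows covered by these blocks. Set $k=\max_j|\mA_j|$ and $k_{\max}=\max_j|J_j|$, so that $k\le k_{\max}$. In~\cite{FS}, a nonzero block has only nonzero entries, so $k_{\max}$ is the sparsity parameter used there. Let $\rho$ be the largest Euclidean norm of a row of $[A\ \ B]$, let $\kappa$ be the condition number of $\Sigma$, and put
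\[
\Lambda=\lambda_{\min}(\Sigma),\qquad
\sigma_{\max}^2=\max_a\Sigma_{aa},\qquad
\sigma^2=\max_i\|\Sigma_{(i),(i)}\|_2,\qquad
\sigma_w^2=\|\Sigma_w\|_2 .
\]
Note that $\Lambda\le\sigma_{\max}^2\le\sigma^2\le\kappa\Lambda$. Moreover, $\sigma_w^2\le\kappa\Lambda$ because $\Sigma_w\preceq P$.

\begin{assumption}\label{asp}
{\rm There are positive numbers $\gamma\le1$, $\Lambda_{\min}$, $\Lambda_{\max}$, and $t_{\min}$ with the following properties:
\begin{itemize}
\item[A1.] (Mutual incoherence): $\|\Sigma_{(i),J_j}\Sigma_{J_jJ_j}^{-1}\|_1\le1-\gamma$ for all $j$ and $i\notin\mA_j$.
\item[A2.] (Bounded eigenvalues): $\Lambda_{\min}I\preceq\Sigma\preceq\Lambda_{\max}I$.
\item[A3.] (Bounded minimum value): $\|{\Theta^*}^{(i,j)}\|_\infty\ge t_{\min}$ for all $j$ and $i\in\mA_j$.
\end{itemize}}
\end{assumption}

These are the first three assumptions of~\cite{FS}. The fourth, which limits the growth of the block sizes, will not be needed. Our first theorem concerns a single system and has no hidden constants.

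\begin{theorem}[explicit form]\label{thm1}
Let Assumption~\ref{asp} hold. Given $\delta\in(0,1)$, define
\[
L=D+\log\frac{2N^2}{\delta},\qquad \eta=\frac{9\sigma}{\gamma}\sqrt{\frac{DL}{d}},
\]
and suppose that
\begin{equation}\label{cond}
\lambda\ge\sigma_w\eta,\qquad k\eta^2\le\Lambda,\qquad 32\lambda\sqrt k\le\Lambda t_{\min}.
\end{equation}
Then, outside an event of probability at most $\delta$:
\begin{itemize}
\item[1.] Problem~\eqref{est} has exactly one solution, and its nonzero blocks are those of $\Theta^*$.
\item[2.] The Euclidean norm of every column of $\hat\Theta-\Theta^*$, and hence $\|\hat\Theta-\Theta^*\|_\infty$, is at most
\begin{equation}\label{err1}
\frac{\lambda}{\Lambda}\min\left\{8\sqrt k,\ \frac{12\rho}{t_{\min}}\right\}.
\end{equation}
\end{itemize}
\end{theorem}

The theorem of~\cite{FS} concerns a family of systems for which the numbers in Assumption~\ref{asp} are constants, independent of the dimension. For its error bound, we use either one of the following conditions:
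\begin{itemize}
\item[B1.] (Full excitation): $T\ge3$, $\Sigma_w\succeq\nu^2I$, and $\Sigma_u\succeq\nu^2I$ for a constant $\nu>0$.
\item[B2.] (Bounded row sums): $\max_j\|\Sigma_{J_jJ_j}^{-1}\|_{\infty\to\infty}\le\mu$ for a constant $\mu$.
\end{itemize}
A lower bound on $\Sigma_u$ is already part of A2, so B1 restricts only the horizon and the disturbance.

\begin{theorem}[block-wise regularization; Theorem 2 of~\cite{FS}]\label{thm2}
Let Assumption~\ref{asp} hold with dimension-independent constants. Let $0<\delta\le1/2$ and $Q=D\log N+D^2\log(1/\delta)$. For every sufficiently large constant $c$, there is a constant $C$ such that, if
\begin{equation}\label{scaling}
\lambda=c\,\sigma_{\max}\sqrt{Q/d},\qquad d\ge C\kappa^2k_{\max}Q,
\end{equation}
then, outside an event of probability at most $\delta$:
\begin{itemize}
\item[1.] Problem~\eqref{est} has exactly one solution, and its nonzero blocks are those of $\Theta^*$.
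\item[2.] If B1 or B2 holds, then
\begin{equation}\label{err2}
\|\hat\Theta-\Theta^*\|_\infty=O\left(\kappa\left(1+\sqrt{\frac{k_{\max}\big(k_{\max}n_{\max}+\log N+\log(1/\delta)\big)}{d}}\right)\sqrt{\frac Qd}\right).
\end{equation}
Under B1, the bound improves to $O(\kappa\sqrt{Q/d})$.
\end{itemize}
\end{theorem}

The case $D=1$ gives the element-wise result \cite[Theorem 1]{FS}. Replacing $1/2$ by another fixed bound on $\delta$ below one changes only the constants.

\begin{remark}
{\rm Although $\kappa$ is bounded under A2, its powers in~\eqref{scaling} and~\eqref{err2} can also be read off from Theorem~\ref{thm1}. Suppose that $\sigma_w>0$ and take $\lambda=\sigma_w\eta$. Then~\eqref{cond} holds once
\[
d\ge\left(\frac{288\,\kappa}{\gamma\min\{1,t_{\min}\}}\right)^2kDL .
\]
Under B1, inequality~\eqref{rho} below shows that the error is at most $\frac{108\,\sigma_w}{\nu\gamma t_{\min}}\,\kappa\sqrt{DL/d}$.}
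\end{remark}

In~\cite{FS}, the bound~\eqref{err2} is asserted without B1 or B2. The next theorem shows that it cannot hold in that generality.

\begin{theorem}[need for a side condition]\label{thm3}
For every $T\ge2$, there is a family of systems with $D=1$ that satisfies all the assumptions of~\cite{FS} and for which~\eqref{err2} fails at $\delta=1/4$, whatever the positive constants $c$ and $C$ in~\eqref{scaling}. For $T=2$, the family also satisfies $\Sigma_w\succeq\frac45I$.
\end{theorem}

\section{Proofs}

Two facts about Gaussian matrices are used. The first is classical; see \cite[Theorem II.13]{DS} or \cite[Corollary 5.35]{V}.

\begin{lemma}\label{sv}
Let $Z$ be a $d\times s$ matrix with i.i.d.\ $N(0,1)$ entries, where $s\le d$, and let $L>0$. With probability at least $1-2e^{-L}$, every singular value of $Z$ is within $\sqrt s+\sqrt{2L}$ of $\sqrt d$.
\end{lemma}

\begin{lemma}\label{corr}
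Let $G\in\mathbb{R}^{d\times p}$ have i.i.d.\ $N(0,\Gamma)$ rows with $\|\Gamma\|_2\le\sigma^2$, let $H\in\mathbb{R}^{d\times r}$ be independent of $G$, and let $L>0$. With probability at least $1-2^{pr}e^{-L}$,
\[
\|G^\top H\|_1\le\sigma\sqrt{2prL}\,\|H\|_2 .
\]
\end{lemma}

\begin{proof}
The norm $\|G^\top H\|_1$ is the maximum of $\langle G,H\Xi^\top\rangle$ over the $2^{pr}$ matrices $\Xi\in\{\pm1\}^{p\times r}$. Given $H$, each of these variables is a centered Gaussian with variance $\|H\Xi^\top\Gamma^{1/2}\|_F^2\le\sigma^2pr\|H\|_2^2$. A centered Gaussian exceeds $\sqrt{2L}$ standard deviations with probability at most $e^{-L}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}:}

Problem~\eqref{est} separates over its $\bar n\le N$ block columns. It is therefore enough to treat one block column $j$ with failure probability $\delta/N$. We drop the index $j$, so that $Y$, $W$, $\Theta$, and $\Theta^*$ now have $r=n_j$ columns, and we call the objective $F$. With $s=|J|$, we have
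\begin{equation}\label{count}
sr\le|\mA|D\le kD,\qquad d\ge81kDL .
\end{equation}
The last inequality follows from $k\eta^2\le\Lambda\le\sigma^2$. If $\mA$ is empty, all terms involving $J$ below are omitted.

\textit{Step 1 (the restricted fit and the good event):} Almost surely, $X_J$ has full column rank. Hence $F$ has a unique minimizer $\tilde\Theta$ among the matrices supported on the rows $J$, and $\tilde\Theta$ is a function of $(X_J,W)$. Define
\[
E=\tilde\Theta_J-\Theta^*_J,\qquad R=Y-X\tilde\Theta=W-X_JE,\qquad S=\frac{X^\top R}{d\lambda}.
\]
For $i\in\mA$, optimality says that $S^{(i)}$ is a subgradient of $\|\cdot\|_\infty$ at $\tilde\Theta^{(i)}$, that is,
\begin{equation}\label{opt}
\|S^{(i)}\|_1\le1,\qquad \langle S^{(i)},\tilde\Theta^{(i)}\rangle=\|\tilde\Theta^{(i)}\|_\infty .
\end{equation}
For $i\notin\mA$, let $M_i=\Sigma_{(i),J}\Sigma_{JJ}^{-1}$ and $V_i=X_{(i)}-X_JM_i^\top$. The rows of $V_i$ are i.i.d.\ centered Gaussians with covariance at most $\Sigma_{(i),(i)}$. Since $V_i$ and $(X_J,W)$ are jointly Gaussian and uncorrelated, $V_i$ is independent of $R$.

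We claim that, with probability at least $1-\delta/N$,
\begin{subequations}\label{event}
\begin{align}
&\tfrac1dX_J^\top X_J\succeq\tfrac{\Lambda}{4}I,\qquad \|W\|_2\le2\sigma_w\sqrt d,\label{ea}\\
&\|X_J^\top W\|_\infty\le\sigma\sqrt{2L}\,\|W\|_2,\label{eb}\\
&\|V_i^\top R\|_1\le\sigma\sqrt{2DL}\,\|R\|_2\quad\text{for all }i\notin\mA.\label{ec}
\end{align}
\end{subequations}
For~\eqref{ea}, write each of $X_J$ and $W$ as a standard Gaussian matrix times the square root of its row covariance, and apply Lemma~\ref{sv}. By~\eqref{count}, both deviations are at most $\sqrt d/2$. For~\eqref{eb}, apply Lemma~\ref{corr} to each of the $sr$ pairs formed by a column of $X_J$ and a column of $W$. For~\eqref{ec}, apply it to each pair $(V_i,R)$. The total failure probability is at most
\[
\big(4+2D|\mA|+2^D(N-|\mA|)\big)e^{-L}\le2N2^De^{-L}\le\delta/N .
\]
The rest of the proof is deterministic and assumes~\eqref{event}.

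\textit{Step 2 (no false negatives):} The definition of $S$ gives the normal equation
\begin{equation}\label{normal}
\tfrac1dX_J^\top X_JE=U,\qquad\text{where}\quad U=\tfrac1dX_J^\top W-\lambda S_J .
\end{equation}
By~\eqref{ea}, \eqref{eb}, and $\lambda\ge\sigma_w\eta$,
\begin{equation}\label{noise}
\tfrac1d\|X_J^\top W\|_\infty\le2\sigma\sigma_w\sqrt{2L/d}\le\lambda/\sqrt D .
\end{equation}
This matrix has at most $kD$ entries, and $\|S_J\|_F\le\sqrt k$ by~\eqref{opt}. Thus $\|U\|_F\le2\lambda\sqrt k$. Taking the inner product of~\eqref{normal} with $E$ yields
\[
\tfrac\Lambda4\|E\|_F^2\le\tfrac1d\|X_JE\|_F^2\le2\lambda\sqrt k\,\|E\|_F ,
\]
and therefore
\begin{equation}\label{energy}
\|E\|_F\le\frac{8\lambda\sqrt k}{\Lambda}\le\frac{t_{\min}}4,\qquad \|X_JE\|_F\le4\lambda\sqrt{\frac{dk}{\Lambda}} .
\end{equation}
In particular, $\|\tilde\Theta^{(i)}\|_\infty\ge\frac34t_{\min}$ for every $i\in\mA$.

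\textit{Step 3 (no false positives and uniqueness):} By~\eqref{ea}, \eqref{energy}, and~\eqref{cond},
\[
\|R\|_2\le2\sigma_w\sqrt d+4\lambda\sqrt{dk/\Lambda}\le6\lambda\sqrt d/\eta .
\]
Let $i\notin\mA$. Each row of $S_J$ has $\ell_1$-norm at most one, so $\|M_iS_J\|_1\le\|M_i\|_1\le1-\gamma$. Together with~\eqref{ec}, this gives
\[
\|S^{(i)}\|_1=\Big\|M_iS_J+\frac{V_i^\top R}{d\lambda}\Big\|_1\le1-\gamma+\frac{6\sqrt2}{9}\gamma<1 .
\]
Expanding the square and using the equality in~\eqref{opt}, we obtain, for every $\Theta$,
\[
F(\Theta)-F(\tilde\Theta)=\frac1{2d}\|X(\Theta-\tilde\Theta)\|_F^2+\lambda\sum_{i=1}^N\Big(\|\Theta^{(i)}\|_\infty-\langle S^{(i)},\Theta^{(i)}\rangle\Big).
\]
All terms on the right are nonnegative. If they all vanish, then $\Theta^{(i)}=0$ for $i\notin\mA$, and then $\Theta=\tilde\Theta$ by~\eqref{ea}. Hence $\tilde\Theta$ is the unique minimizer of $F$. With Step 2, this proves Statement 1 and the first bound in~\eqref{err1}.

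\textit{Step 4 (element-wise error):} Let $(a,l)$ be a position in a block $i\in\mA$ with $S_{al}\neq0$. By~\eqref{opt}, $|\tilde\Theta_{al}|=\|\tilde\Theta^{(i)}\|_\infty\ge\frac34t_{\min}$, so $|\Theta^*_{al}|\ge\frac12t_{\min}$ by~\eqref{energy}. Since $|S_{al}|\le1$, it follows that
\begin{equation}\label{dom}
|S_{al}|\le\frac{2|\Theta^*_{al}|}{t_{\min}}\qquad\text{for all }a\in J\text{ and all }l .
\end{equation}
Every column of $S_J$ thus has Euclidean norm at most $2\rho/t_{\min}$. Next, $|\mA|t_{\min}^2\le\|\Theta^*\|_F^2\le r\rho^2$, so~\eqref{count} gives $s/D\le|\mA|/r\le\rho^2/t_{\min}^2$. By~\eqref{noise}, every column of $\frac1dX_J^\top W$ has norm at most $\lambda\sqrt{s/D}\le\lambda\rho/t_{\min}$. Reading~\eqref{normal} one column at a time and using~\eqref{ea}, we conclude that
\[
\|E_{:,l}\|_2\le\frac4\Lambda\|U_{:,l}\|_2\le\frac{12\lambda\rho}{\Lambda t_{\min}} .
\]
This is the second bound in~\eqref{err1}.\qed

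\subsection{Proof of Theorem~\ref{thm2}:}

Since $\delta\le1/2$, we have $DL\le4Q$, and hence $\eta\le18\sigma\gamma^{-1}\sqrt{Q/d}$. Under A2, the quantities $\sigma$, $\sigma_{\max}$, $\Lambda$, and $\kappa$ lie between positive constants, and $\sigma_w$ is bounded. The first inequality in~\eqref{cond} therefore holds when $c$ is large. Because $k\le k_{\max}$, the other two then hold when $C$ is large. Theorem~\ref{thm1} gives Statement 1.

Suppose that B1 holds. The terms $t=0$ and $t=1$ in~\eqref{cov} show that
\[
P\succeq B\Sigma_uB^\top+A\Sigma_wA^\top\succeq\nu^2(AA^\top+BB^\top).
\]
Comparing diagonal entries gives
\begin{equation}\label{rho}
\rho\le\sigma_{\max}/\nu .
\end{equation}
Thus~\eqref{err1} is at most $\frac{12c}{\nu t_{\min}}\,\kappa\sqrt{Q/d}$, which implies~\eqref{err2}.

Suppose instead that B2 holds. Write $X_J=Z\Sigma_{JJ}^{1/2}$. On the event constructed in Step 1, the singular values of $Z/\sqrt d$ are within $\epsilon=(\sqrt s+\sqrt{2L})/\sqrt d\le1/2$ of one. Hence $(\frac1dX_J^\top X_J)^{-1}$ differs from $\Sigma_{JJ}^{-1}$ by at most $((1-\epsilon)^{-2}-1)/\Lambda\le6\epsilon/\Lambda$ in operator norm. Since $\|U\|_\infty\le2\lambda$ and $\|U\|_F\le2\lambda\sqrt k$, equation~\eqref{normal} gives
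\[
\|E\|_\infty\le2\lambda\mu+12\lambda\epsilon\sqrt k/\Lambda .
\]
By~\eqref{count}, $\epsilon\sqrt k\le1+k_{\max}/\sqrt d$, and~\eqref{err2} follows.\qed

\begin{remark}
{\rm Step 4 and~\eqref{rho} show that B1, together with dimension-independent constants in A2 and A3, forces $|\mA_j|=O(n_j)$. Theorem~\ref{thm1}, Statement 1 of Theorem~\ref{thm2}, and the case B2 do not rely on this restriction. In all of them, the required number of trajectories is linear in the sparsity.}
\end{remark}

\section{Case Study: A Delay Line}

In this section, we prove Theorem~\ref{thm3} by constructing a system whose dense row of $A$ has no effect before the last transition. Given $k\ge2$, let $e_1$ be the first coordinate vector of $\mathbb{R}^k$, let $\mathbf 1$ be the all-ones vector, and define
\[
v=\frac{\mathbf 1-e_1}{\sqrt{k-1}},\qquad \Gamma=\Big(I+\tfrac14\big(e_1v^\top+ve_1^\top\big)\Big)^{-1}.
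\]
The eigenvalues of $\Gamma$ lie in $[\frac45,\frac43]$, whereas $e_1^\top\Gamma^{-1}\mathbf 1=1+\frac14\sqrt{k-1}$. Take scalar blocks, $m=1$, $B=0$, and $\Sigma_u=1$. The state consists of $x_1,\dots,x_{T-1}\in\mathbb{R}^k$ and evolves as
\[
x_1[t+1]=e_1\mathbf 1^\top x_{T-1}[t]+\xi[t],\qquad x_{h+1}[t+1]=x_h[t]\quad(1\le h\le T-2),
\]
where the $\xi[t]$ are i.i.d.\ $N(0,\Gamma)$. For $T=2$, we have $\Sigma_w=\Gamma$. For $T\ge3$, the matrix $\Sigma_w$ is singular.

\textit{The assumptions hold.} Since $x_{T-1}[t]=0$ for $t\le T-2$, we have $x_h[T-1]=\xi[T-1-h]$. Thus $\Sigma=\mathrm{diag}(\Gamma,\dots,\Gamma,1)$, and A2 holds. A3 holds with $t_{\min}=1$, and the block-size assumption of~\cite{FS} is trivial. The support $J$ of the first row of $[A\ \ B]$ indexes a whole diagonal block of $\Sigma$, so its incoherence terms vanish. Every other row has at most one nonzero entry. Its incoherence terms are zero or of the form $|\Gamma_{ba}|/\Gamma_{aa}$ with $b\ne a$, which is at most $\frac{1/3}{4/5}<\frac12$ because $\|\Gamma-I\|_2\le\frac13$. Hence A1 holds with $\gamma=1/2$.

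\textit{The error bound fails.} Suppose that both conclusions of Theorem~\ref{thm2} held for this family with $\delta=1/4$. Then there would be a constant $K$ with the following property: for each $k$ and all sufficiently large $d$, with probability at least $3/4$, the support of $\hat\Theta$ is correct and $\|\hat\Theta-\Theta^*\|_\infty\le K\lambda<1$. On this event, the first column of $\hat\Theta$ is positive on $J$, so~\eqref{normal} holds with $S_J=\mathbf 1$. With $\hat\Gamma=\frac1dX_J^\top X_J$, the first entry of $E$ is
\[
E_1=\tfrac1d\,e_1^\top\hat\Gamma^{-1}X_J^\top W_{:,1}-\lambda\,e_1^\top\hat\Gamma^{-1}\mathbf 1 .
\]
Given $X$, the first term is a centered Gaussian, so it is nonpositive with probability at least $1/2$. By the law of large numbers, $e_1^\top\hat\Gamma^{-1}\mathbf 1\ge\frac14\sqrt{k-1}$ with probability greater than $3/4$ when $d$ is large. The three events therefore intersect, and on their intersection
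\[
\tfrac14\lambda\sqrt{k-1}\le|E_1|\le K\lambda .
\]
This is impossible for large $k$, which proves Theorem~\ref{thm3}.\qed

In this family, $\rho/t_{\min}=\sqrt k$. The example therefore also shows that the order of~\eqref{err1} cannot be improved in general.

\section{Conclusion}

We gave a short proof of the sample complexity guarantee for block-regularized system identification. One inequality for the fit on the true support controls both its error and its residual, and this is enough for uniqueness and exact recovery. The element-wise bound follows because the subgradient is dominated by the true parameters, whose size is limited by the state covariance when the system is fully excited. Without a side condition, exact recovery still holds, but the element-wise error can exceed the originally stated bound by a factor of order $\sqrt k$.

\begin{thebibliography}{10}

\bibitem{dean}
S. Dean, H. Mania, N. Matni, B. Recht, and S. Tu, ``On the sample complexity of the linear quadratic regulator,'' arXiv:1710.01688, 2017.

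\bibitem{bento}
J. Bento, M. Ibrahimi, and A. Montanari, ``Learning networks of stochastic differential equations,'' in \emph{Advances in Neural Information Processing Systems}, 2010, pp. 172--180.

\bibitem{FS}
S. Fattahi and S. Sojoudi, ``Sample complexity of sparse system identification problem,'' arXiv:1803.07753, 2018. Statements and numbering refer to the arXiv text.

\bibitem{NW}
S. Negahban and M. J. Wainwright, ``Simultaneous support recovery in high dimensions: Benefits and perils of block $\ell_1/\ell_\infty$-regularization,'' \emph{IEEE Transactions on Information Theory}, vol. 57, no. 6, pp. 3841--3863, 2011.

\bibitem{W}
M. J. Wainwright, ``Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso),'' \emph{IEEE Transactions on Information Theory}, vol. 55, no. 5, pp. 2183--2202, 2009.

\bibitem{FMS}
S. Fattahi, N. Matni, and S. Sojoudi, ``Learning sparse dynamical systems from a single sample trajectory,'' arXiv:1904.09396, 2019.

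\bibitem{BZ}
P. C. Bellec and C.-H. Zhang, ``De-biasing the Lasso with degrees-of-freedom adjustment,'' arXiv:1902.08885, 2019.

\bibitem{LST}
J. D. Lee, Y. Sun, and J. E. Taylor, ``On model selection consistency of regularized M-estimators,'' arXiv:1305.7477, 2013.

\bibitem{DS}
K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. I. North-Holland, 2001, pp. 317--366.

\bibitem{V}
R. Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012, pp. 210--268.

\end{thebibliography}

\end{document}
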